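# Computable Error Bounds in Stochastic Programming under the Small-Set Expansion Hypothesis — With a Case Study in the Average Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the probability measure of a risk-averse two-stage program with Lipschitz costs is replaced, the optimal value changes by at most a multiple of the Wasserstein distance. This paper asks how far that bound can be improved in polynomial time, given two measures on an arbitrary finite metric space.

For a fixed risk functional with uniformly bounded distortion functions, we identify a convexified error which minimum cuts compute to any fixed additive accuracy. Under the Small-Set Expansion Hypothesis, every gap between this quantity and the true worst-case error is NP-hard to narrow. The proof rests on a hardness result for concentration of measure.

For mixtures of the expectation and the Average value-at-Risk it follows, under the same hypothesis and P ≠ NP, that no polynomial bound has a better worst-case ratio than the Wasserstein bound. If the risk functional is part of the input, no hypothesis is needed: it is NP-hard to tell whether the error is zero or the bound is almost attained.

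**Keywords:** Stochastic optimization, risk measures, Wasserstein distance, hardness of approximation, concentration of measure

**Classification:** 90C15, 68Q17, 60E15

## 1 Introduction

Stochastic programs are rarely solved for the measure of actual interest. Probabilities are estimated and scenarios are reweighted, so a computed value needs an error bound. Such a bound should be cheap to evaluate, and it should be close to an error which can really occur.

Consider the two-stage problem

$$v(P)=\inf_{y\in Y}\mathcal R_P\Big(\inf_{z\in Z(y)}c(y,\xi,z)\Big),\tag{1}$$

where the cost $c$ is 1-Lipschitz in $\xi$ and $\mathcal R$ is a supremum of distortion risk functionals. Pichler and Tomasgard [18, Theorem 5] prove that

$$|v(P)-v(\tilde P)|\le\Lambda\cdot\mathsf d_1(P,\tilde P).\tag{2}$$

Here $\mathsf d_1$ is the Wasserstein distance and $\Lambda$ bounds the distortion functions. Their theorem also covers Hölder costs and distances of higher order, and they stress that the bound is both attained and computable.

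For the expectation, Kantorovich–Rubinstein duality shows that (2) is attained for every pair of measures. For other risk functionals it need not be. Let $\Delta(P,\tilde P)$ be the largest error which a problem of the form (1) can produce for the given pair. Can a polynomial algorithm come closer to $\Delta$ than (2) does?

We give three answers for general finite metric spaces and $\Lambda<\infty$. The lower bounds in the first two assume the Small-Set Expansion Hypothesis [20] and P ≠ NP.

(i) For every fixed $\mathcal R$ there is a bound $\bar\Delta$ between $\Delta$ and (2), computable in polynomial time up to any fixed fraction of the diameter. No polynomial algorithm can narrow a gap which occurs between $\bar\Delta$ and $\Delta$ (Theorem 5).

(ii) For mixtures of the expectation and the Average Value-at-Risk at a rational level $\alpha\in(0,1)$, the bound (2) already has the best possible worst-case ratio (Theorem 11). For the Average Value-at-Risk itself this ratio is 2 if $\alpha\le1/2$, and no constant ratio is achievable if $\alpha>1/2$.

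(iii) If $\mathcal R$ is part of the input, it is NP-hard to distinguish $\Delta=0$ from near equality in (2) (Theorem 13).

Bounds of type (2) appear in Pichler [17]. Their sharpness is usually studied by fixing the cost and varying the measure in a Wasserstein ball (cf. Kuhn et al. [10, Section 8] and Liu et al. [11]). Peyrousset and Tran [15] adapt the transportation cost to a particular problem. Here both measures are fixed and the cost varies, as in the observable distances of dos Santos et al. [5]. All scenarios are listed explicitly, in contrast to the hardness result of Taşkesen et al. [22]. We are not aware of an earlier inapproximability result for $\Delta$.

Turning a gap of a relaxation into a hardness result is the idea of Raghavendra [19]. Ghoshal and Lee [8] pursue it for Boolean problems with global constraints under the hypothesis used here. The closest predecessors of our main tool, Theorem 7, are the results of Louis et al. [12] on vertex expansion and of Manurangsi [13] on bicliques. These separate adjacent sets in a graph from nonadjacent ones, whereas we need an arbitrarily large ratio of distances.

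**Outline of the paper.** Section 2 introduces the two errors and derives the central result, Theorem 5, from Theorem 7. Section 3 proves Theorem 7. The case study follows in Section 4, and Section 5 treats risk functionals given as input. Section 6 discusses the scope of the results.

## 2 The worst-case error, and its convexification

This section first removes the decisions from problem (1). It then identifies the part of the error which can be computed.

### 2.1 Risk functionals

A distortion function $\sigma:[0,1)\to[0,\infty)$ is nondecreasing and has integral 1. For a law $\mu$ on $\mathbb R$ with quantile function $F_\mu^{-1}$, set

$$\mathcal R_\sigma(\mu)=\int_0^1F_\mu^{-1}(u)\,\sigma(u)\,\mathrm du,\qquad\mathcal R(\mu)=\sup_{\sigma\in\mathcal S}\mathcal R_\sigma(\mu).$$

We assume throughout that $\Lambda:=\sup_{\sigma\in\mathcal S}\|\sigma\|_\infty<\infty$. We write $P^Q$ for the law of $Q$ under $P$, and $\mathcal R_P(Q):=\mathcal R(P^Q)$. On the real line $\mathsf d_1$ is the $L^1$-distance of quantile functions, so

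$$|\mathcal R(\mu)-\mathcal R(\tilde\mu)|\le\Lambda\,\mathsf d_1(\mu,\tilde\mu).\tag{3}$$

For $Q\ge0$, Fubini's theorem gives

$$\mathcal R_{\sigma;P}(Q)=\int_0^\infty g\big(P(Q>t)\big)\,\mathrm dt,\qquad g(v):=\int_{1-v}^1\sigma(u)\,\mathrm du.\tag{4}$$

**Definition 1** (Worst-case error). An *instance* consists of a finite metric space $(\Xi,d)$ of diameter at most 1 and two probability measures $P,\tilde P$ on it, all given by rational numbers. Its *worst-case error* is

$$\Delta(P,\tilde P):=\sup\big\{|\mathcal R_P(Q)-\mathcal R_{\tilde P}(Q)|:\ Q\text{ is 1-Lipschitz}\big\}.$$

Its *convexified error* $\bar\Delta(P,\tilde P)$ is the supremum of $|\mathcal R(\mu)-\mathcal R(\tilde\mu)|$ over

$$(\mu,\tilde\mu)\in\operatorname{conv}\big\{(P^Q,\tilde P^Q):\ Q:\Xi\to[0,1]\text{ is 1-Lipschitz}\big\}.\tag{5}$$

The bound on the diameter only fixes the unit of length. In (5) the cost is drawn at random, independently of the scenario.

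**Lemma 2.** *The supremum of $|v(P)-v(\tilde P)|$ over all problems (1) with finite recourse functions and finite values equals $\Delta(P,\tilde P)$. Moreover $\Delta\le\bar\Delta\le\Lambda\,\mathsf d_1$.*

*Proof.* For each $y$ the recourse function is an infimum of 1-Lipschitz functions, and hence is 1-Lipschitz. Its two risks differ by at most $\Delta$, and so do their infima over $y$. The costs $c(y,\xi,z)=Q(\xi)$ give the converse.

After adding a constant, every 1-Lipschitz function takes values in $[0,1]$. Thus $\Delta\le\bar\Delta$. Finally $\mathsf d_1(P^Q,\tilde P^Q)\le\mathsf d_1(P,\tilde P)$, and this inequality passes to the convex hull because $\mathsf d_1$ is jointly convex. Now apply (3). □

### 2.2 Small-set expansion

Consider a regular graph on a vertex set $V$, with loops and parallel edges allowed. For $S\subset V$, let $\Phi(S)$ be the probability that a random edge at a random vertex of $S$ leaves $S$.

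**Definition 3.** The problem $\mathrm{SSE}(\eta,\delta)$ is to distinguish the following cases, given a regular graph for which $\delta|V|$ is an integer.

- *Yes:* some set $S$ of size $\delta|V|$ has $\Phi(S)\le\eta$.
- *No:* every set $S$ of size $\delta|V|$ has $\Phi(S)\ge1-\eta$.

A problem is *SSE-hard* if there is an $\eta>0$ such that, for every fixed $\delta$, the problem $\mathrm{SSE}(\eta,\delta)$ reduces to it in polynomial time.

*Remark 4.* The Small-Set Expansion Hypothesis of Raghavendra and Steurer [20] states that for every $\eta>0$ there is a $\delta>0$ for which $\mathrm{SSE}(\eta,\delta)$ is NP-hard. Under this hypothesis SSE-hard problems are NP-hard. The reductions below do not depend on it.

### 2.3 The best computable bound

**Theorem 5** (Computable bounds for problem (1)). *Fix $\mathcal R$ with $\Lambda<\infty$, and fix $\varepsilon>0$.*

*(i) A polynomial algorithm computes, for every instance, a number between $\bar\Delta$ and $\bar\Delta+\varepsilon$.*

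*(ii) Fix an instance $(\Xi_0,P_0,\tilde P_0)$ whose errors satisfy $\bar\Delta_0-\Delta_0>2\varepsilon$. It is SSE-hard to distinguish*

$$\Delta(P,\tilde P)\ge\bar\Delta_0-\varepsilon\qquad\text{from}\qquad\Delta(P,\tilde P)\le\Delta_0+\varepsilon,$$

*even among instances with $\mathsf d_1(P,\tilde P)=\mathsf d_1(P_0,\tilde P_0)$.*

*Remark 6.* The two parts match. Let $s<t$. If no instance has both $\Delta\le s$ and $\bar\Delta\ge t$, then (i) distinguishes $\Delta\le s$ from $\Delta\ge t+\varepsilon$ in polynomial time. If one such instance exists, then distinguishing $\Delta\le s+\varepsilon$ from $\Delta\ge t-\varepsilon$ is SSE-hard for all small $\varepsilon$.

The proof uses the following result, which is established in Section 3.

**Theorem 7** (Concentration is hard to recognize). *Fix $\kappa\in(0,1/10)$. Given a finite metric space $\Omega$ of diameter at most 1 and a probability measure $\Pi$ on it, it is SSE-hard to distinguish the following cases.*

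- *Yes: there are sets $A_0,A_1$ at distance 1, each of measure at least $\frac12-\kappa$.*
- *No: every 1-Lipschitz function has variance at most $\kappa$.*

*Proof of Theorem 5.* (i) Fix a large integer $K$. Let $\mathcal L$ be the set of functions $f:\Xi\to\{0,\dots,K\}$ with

$$f(x)-f(y)\le\lceil Kd(x,y)\rceil\quad\text{for all }x,y.$$

If $Q:\Xi\to[0,1]$ is 1-Lipschitz, then $\lfloor KQ\rfloor\in\mathcal L$. Conversely, for $f\in\mathcal L$ the function $Q(x)=\min_y\big(f(y)/K+d(x,y)\big)$ is 1-Lipschitz, takes values in $[0,1]$, and is within $1/K$ of $f/K$. By (3), using the functions $f/K$ in (5) changes $\bar\Delta$ by at most $2\Lambda/K$. The convex hull then becomes a polytope $C\subset\mathbb R^{2K+2}$, contained in a product of two simplices.

A linear function $(w,\tilde w)$ is maximized over $C$ by maximizing

$$\sum_x\big(P(x)\,w_{f(x)}+\tilde P(x)\,\tilde w_{f(x)}\big)$$

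over $f\in\mathcal L$. Encode $f$ by the set of pairs $(x,j)$ with $1\le j\le f(x)$. The sets which occur are exactly those closed under

$$(x,j)\Rightarrow(x,j-1),\qquad(x,j)\Rightarrow\big(y,\,j-\lceil Kd(x,y)\rceil\big),$$

whenever the new index is positive. Up to a constant, the objective is a sum of weights of the chosen pairs. A closed set of maximum weight is found by one minimum cut (Picard [16]; cf. Ishikawa [9] for the encoding).

For $z$ in the product of simplices, the $\ell^1$-distance to $C$ is

$$\max_{\|h\|_\infty\le1}\ \min_{z'\in C}\langle h,z-z'\rangle.$$

Restricting the entries of $h$ to multiples of $1/K$ lowers this value by at most $4/K$. The resulting estimate is computed by a constant number of minimum cuts.

Take a finite rational set which is $1/K$-dense in the product of simplices, and keep its points with estimate at most $1/K$. Every point of $C$ is within $1/K$ of a kept point, and every kept point is within $5/K$ of $C$. For laws on $[0,1]$ the distance $\mathsf d_1$ is at most the $\ell^1$-distance of the weights. Hence the maximum of $|\mathcal R(\mu)-\mathcal R(\tilde\mu)|$ over the kept points is within $7\Lambda/K$ of $\bar\Delta$.

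The finitely many values of $\mathcal R$ needed here do not depend on the instance. They can be stored in the algorithm with accuracy $1/K$. Choosing $K$ large and adding a bound for the total error to the result proves (i).

(ii) Dyadic weights are dense. By (3) there are therefore an integer $k\geq1$ and 1-Lipschitz functions $Q_i:\Xi_0\to[0,1]$, $i\in\{0,1\}^k$, such that

$$\mu=2^{-k}\sum_iP_0^{Q_i},\qquad\tilde\mu=2^{-k}\sum_i\tilde P_0^{Q_i}$$

satisfy $|\mathcal R(\mu)-\mathcal R(\tilde\mu)|\ge\bar\Delta_0-\varepsilon/2$.

Given $(\Omega,\Pi)$ as in Theorem 7, equip $\Xi=\Xi_0\times\Omega^k$ with the maximum metric and set

$$P=P_0\otimes\Pi^k,\qquad\tilde P=\tilde P_0\otimes\Pi^k.$$

This instance has polynomial size. Projecting to $\Xi_0$, and coupling the other coordinates identically, shows that $\mathsf d_1$ is unchanged.

In the yes case the sets $C_i=A_{i_1}\times\dots\times A_{i_k}$ have mutual distance 1, and each has measure at least $2^{-k}(1-2k\kappa)$. The function which equals $Q_i$ on $\Xi_0\times C_i$ is thus 1-Lipschitz. Extend it to a 1-Lipschitz function $Q:\Xi\to[0,1]$. Then $P^Q\ge(1-2k\kappa)\mu$, so $\mathsf d_1(P^Q,\mu)\le2k\kappa$. The same holds for $\tilde P$ and $\tilde\mu$, and (3) gives

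$$\Delta\ge\bar\Delta_0-\varepsilon/2-4k\kappa\Lambda.$$

In the no case let $Q$ be 1-Lipschitz on $\Xi$. The average $\bar Q(x)=\int Q(x,\cdot)\,\mathrm d\Pi^k$ is 1-Lipschitz on $\Xi_0$. By the Efron–Stein inequality, the variance of $Q(x,\cdot)$ is at most the sum of its $k$ expected conditional variances, and hence at most $k\kappa$. Thus $\mathbb E|Q-\bar Q|\le\sqrt{k\kappa}$ under both measures, and

$$\Delta\le\Delta_0+2\Lambda\sqrt{k\kappa}.$$

A sufficiently small $\kappa$ completes the proof. □

## 3 Hardness of concentration

This section proves Theorem 7. The scenarios are random load patterns on a graph: a few peaks are placed at random, and each decays along the edges. If a small region is poorly connected to the rest, its maximal load fluctuates strongly. If no such region exists, every Lipschitz function of the pattern turns out to be nearly constant.

Sampling about $1/\delta$ vertices to turn a small set into a balanced event is an idea of Raghavendra, Steurer and Tulsiani [21].

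### 3.1 Reduction of the degree

We use the expander replacement of Papadimitriou and Yannakakis [14]. There is an absolute constant $D\ge2$ with the following property. For every $r$, one can construct in time polynomial in $r$ a graph on $r$ vertices, with degrees below $D$, in which every set $T$ of at most $r/2$ vertices is left by at least $|T|$ edges. This follows from Dinur [4, Lemma 2.1] by repeating edges.

Write $\partial T$ for the set of vertices in $T$ which have a neighbor outside $T$.

**Lemma 8.** *An input of $\mathrm{SSE}(\eta,\delta)$ with $\delta|V|\ge2$ can be transformed in polynomial time into a graph on a set $X$, with $|X|\ge|V|$ and degrees at most $D$, such that the following holds for $n:=\delta|X|$.*

*In the yes case, some set $S\subset X$ of size $n$ is left by at most $\eta n$ edges. In the no case, every $T\subset X$ satisfies*

$$|T|\le2D\,|\partial T|+\eta n+8\eta\,|T|^2/n.\tag{6}$$

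*Proof.* Let $X$ be the set of half-edges. Join the two halves of each edge by a *partner edge*. The half-edges at one vertex form a *cloud*, on which we place an expander as above. In the yes case, take the union of the clouds of the given set.

Consider the no case. For $U\subset V$, let $e(U)$ be the number of half-edges whose edge has both ends in $U$. Then $e(U)\le\eta n$ if $|U|=\delta|V|$, and therefore also if $U$ is smaller. If $U$ is larger, a random subset of size $\delta|V|$ retains each edge of $U$ with probability at least $\frac12(\delta|V|/|U|)^2$. Hence, for every $U$,

$$e(U)\le\eta n+2\eta n\Big(\frac{|U|}{\delta|V|}\Big)^2.$$

Given $T\subset X$, let $U$ be the set of vertices whose cloud has more than half of its elements in $T$. Let $T^*$ be the union of these clouds. Then $|T^*|\le2|T|$, so $e(U)\le\eta n+8\eta|T|^2/n$.

Suppose that $b_1$ expander edges and $b_2$ partner edges leave $T$. Expansion within the clouds gives $|T\triangle T^*|\le b_1$. Exactly $|T^*|-e(U)$ partner edges leave $T^*$, and this number is at most $b_2+|T\triangle T^*|$. Therefore

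$$|T|\le|T^*|+b_1\le2b_1+b_2+e(U).$$

As $b_1+b_2\le D|\partial T|$, this proves (6). □

### 3.2 Random load patterns

Let $\rho$ be the graph distance on $X$, with $\rho=\infty$ between components, and let $L$ be a positive integer. Choose independent heights $\omega_x$, $x\in X$. With probability $1-1/n$ the height is 0, and otherwise it is uniform on $(0,L]$. The set $W=\{x:\omega_x>0\}$ has expected size $1/\delta$.

Define the load pattern

$$\xi(\omega)_x:=\max_{y\in X}\big(\omega_y-\rho(x,y)\big).$$

The map $\xi:[0,L]^X\to[0,L]^X$ is 1-Lipschitz for the maximum norm. We write $\operatorname{Var}_x$ for the variance with respect to $\omega_x$, the other heights being fixed.

**Lemma 9.** *Assume (6), $\eta\le L^{-4}$ and $n\ge L^2/\delta$. Let $f:\mathbb R^X\to\mathbb R$ be 1-Lipschitz for the maximum norm, and let $G=f\circ\xi$. Then*

$$\mathbb E\Big(\sum_x\operatorname{Var}_xG\Big)^{1/2}\le\sqrt{(1+6D)L}+5.$$

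*Proof.* Measure the effect of an additional peak at $x$ by

$$\phi_\omega(x):=\max_{0\le t\le L}\Big|f\Big(\xi(\omega)\vee\big(t-\rho(\cdot,x)\big)\Big)-f\big(\xi(\omega)\big)\Big|,\qquad I(\omega):=\frac1n\sum_x\phi_\omega(x),$$

where $\vee$ is the coordinatewise maximum. The function $\phi_\omega$ takes values in $[0,L]$ and changes by at most 1 along an edge.

We first bound $\mathbb EI$, using that the maximum norm controls the sum of the partial derivatives (cf. Austin [2]). Conditionally on $W$, the positive heights are uniform on $(0,L]^W$. By Rademacher's theorem, $\sum_{x\in W}|\partial_xG|\le1$ almost surely. Let $\omega^{x,t}$ denote $\omega$ with its height at $x$ replaced by $t$. Taking expectations gives

$$\sum_x\frac1{nL}\,\mathbb E\int_0^L\Big|\frac{\mathrm d}{\mathrm dt}G(\omega^{x,t})\Big|\,\mathrm dt\le1.$$

Adding a peak of height $t$ at $x$ replaces $\omega_x$ by $\max(\omega_x,t)$. The integral is thus at least $\phi_\omega(x)$, and

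$$\mathbb EI\le L.\tag{7}$$

Next fix $\omega$, write $\phi=\phi_\omega$, and let $T_j=\{\phi>j\}$. Pointwise,

$$\phi^2\le\phi+\sum_{j=1}^{L-1}(2j+1)\mathbf 1_{T_j}.$$

The boundary $\partial T_j$ is contained in $\{j<\phi\le j+1\}$. These boundaries are therefore disjoint, and $2j+1\le3\phi$ on $\partial T_j$. Moreover $|T_j|/n\le I$ for $j\ge1$. Applying (6) to each $T_j$ and summing gives

$$\frac1n\sum_x\phi(x)^2\le(1+6D)\,I+\eta L^2\,(1+8I^2).\tag{8}$$

Finally, $\operatorname{Var}_xG$ is at most the mean square deviation of $G$ from $G(\omega^{x,0})$. It is thus at most $\phi_\omega(x)^2/n$ if $x\notin W$, and at most $L^2/n$ in any case. By (8) and subadditivity of the square root,

$$\Big(\sum_x\operatorname{Var}_xG\Big)^{1/2}\le\sqrt{(1+6D)I}+L\sqrt\eta\,(1+3I)+L\sqrt{|W|/n}.$$

By (7) and Jensen's inequality, the three terms have expectations at most $\sqrt{(1+6D)L}$, $4$ and $1$. □

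### 3.3 The finite scenario set

*Proof of Theorem 7.* Let $M$ be a large integer, depending only on $\kappa$, and set

$$L=M^4,\qquad\eta=D^{-L}L^{-4}.$$

Fix any $\delta$. Inputs with $\delta|V|<L^2/\delta$ have a bounded number of vertices and are solved by enumeration. For all other inputs, Lemma 8 provides a graph with $n\ge L^2/\delta$. The constants in $\mathcal O(\cdot)$ below are absolute.

Let $\omega'$ be obtained by rounding all heights up to integers if $|W|\le M/\delta$, and let $\omega'=0$ otherwise. By Markov's inequality the second case has probability at most $1/M$. Let $\Pi$ be the law of $\xi(\omega')$, and let $\Omega$ be its support, with the metric

$$d(\xi,\xi')=\min\big\{1,\ M^{-3}\|\xi-\xi'\|_\infty\big\}.$$

There are at most $(L|X|+1)^{M/\delta}$ values of $\omega'$, and their probabilities are rational numbers of polynomial length. Hence $(\Omega,d,\Pi)$ is constructed in polynomial time.

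In the yes case take $S$ from Lemma 8. The set $S^+$ of vertices at distance less than $L$ from $S$ has size at most $n+\eta nD^L\le n(1+1/M)$. With $t=\lfloor(1-\ln2)L\rfloor$, the sets

$$A_0=\Big\{\xi:\max_{x\in S}\xi_x\le t\Big\},\qquad A_1=\Big\{\xi:\max_{x\in S}\xi_x\ge t+M^3\Big\}$$

are at distance 1.

Suppose that $|W|\le M/\delta$. The pattern $\xi(\omega')$ lies in $A_0$ if all heights in $S^+$ are at most $t$. It lies in $A_1$ if some height in $S$ is at least $t+M^3$. Since $n\ge M$,

$$\Pi(A_0)\ge\Big(1-\frac{1-t/L}{n}\Big)^{|S^+|}-\frac1M\ge\frac12-\mathcal O(1/M),$$

$$\Pi(A_1)\ge1-\Big(1-\frac{1-t/L-1/M}{n}\Big)^{n}-\frac1M\ge\frac12-\mathcal O(1/M).$$

In the no case let $F$ be 1-Lipschitz on $(\Omega,d)$. We may assume that it takes values in $[0,1]$. Extend it to a function $\mathbb R^X\to[0,1]$ which is $M^{-3}$-Lipschitz for the maximum norm. Lemma 14 in the Appendix, followed by Lemma 9 for $f=M^3F$, gives

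$$\operatorname{Var}F\big(\xi(\omega)\big)\le M^{-3}\Big(\sqrt{(1+6D)L}+5\Big)=\mathcal O(1/M).$$

The variables $F(\xi(\omega'))$ and $F(\xi(\omega))$ differ by at most $M^{-3}$ outside an event of probability at most $1/M$, and by at most 1 on that event. Thus $\operatorname{Var}_\Pi F=\mathcal O(1/M)$ as well. The theorem follows for large $M$. □

*Remark.* The largest variance of a 1-Lipschitz function is known as the spread constant (Alon et al. [1]; see Farhadi et al. [6] for its computation). By Theorem 7, approximating it within any constant factor is SSE-hard on finite metric probability spaces.

## 4 Case study: Average Value-at-Risk

Theorem 5 reduces hardness to finding one instance with a large gap. For the most common risk functionals, instances with two or three scenarios already give the exact answer.

### 4.1 A converse to the Wasserstein bound

**Lemma 10.** *For $\mathcal R=\mathcal R_\sigma$, every instance satisfies $\Delta\ge\ell\cdot\mathsf d_1$, where*

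$$\ell:=\operatorname*{ess\,inf}_{0<u<1}\frac{\sigma(u)+\sigma(1-u)}2.$$

*Proof.* By Kantorovich–Rubinstein duality, some 1-Lipschitz $Q$ satisfies $\mathbb E_PQ-\mathbb E_{\tilde P}Q=\mathsf d_1(P,\tilde P)$. Let $h$ be the difference of its quantile functions under $P$ and $\tilde P$. Then

$$\int|h|=\mathsf d_1(P^Q,\tilde P^Q)\le\mathsf d_1(P,\tilde P)=\int h,$$

so $h\ge0$ almost everywhere. The functions $Q$ and $-Q$ produce the errors $\int h(u)\sigma(u)\,\mathrm du$ and $\int h(u)\sigma(1-u)\,\mathrm du$. Their average is at least $\ell\cdot\mathsf d_1$. □

### 4.2 Optimality of the Wasserstein bound

Let $0\le\lambda<1$, let $\alpha\in(0,1)$ be rational, and consider

$$\mathcal R=\lambda\,\mathbb E+(1-\lambda)\,\mathsf{AV@R}_\alpha.\tag{9}$$

Its distortion function equals $\lambda$ below $\alpha$ and $\Lambda=\lambda+\frac{1-\lambda}{1-\alpha}$ above $\alpha$. Hence

$$\ell=\begin{cases}(\lambda+\Lambda)/2&\text{if }\alpha\le1/2,\\ \lambda&\text{if }\alpha>1/2.\end{cases}$$

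**Theorem 11** (Optimality of the bound (2)). *For the risk functional (9), every instance satisfies $\ell\,\mathsf d_1\le\Delta\le\Lambda\,\mathsf d_1$. For every $\varepsilon\in(0,\frac{\Lambda-\ell}2)$ it is SSE-hard to distinguish*

$$\Delta\ge(\Lambda-\varepsilon)\,\mathsf d_1\qquad\text{from}\qquad\Delta\le(\ell+\varepsilon)\,\mathsf d_1$$

*among instances with $\mathsf d_1>0$.*

*Consequently, assume the Small-Set Expansion Hypothesis and P ≠ NP, and let $C<\Lambda/\ell$ be a constant (any constant if $\ell=0$). Then no polynomial algorithm returns a number between $\Delta$ and $C\Delta$ for all instances.*

*Proof.* The two inequalities are Lemmas 2 and 10. Put $b=1-\alpha$. The function $g$ in (4) has slope $\Lambda$ on $[0,b]$ and slope $\lambda$ on $[b,1]$. For small rational $\tau>0$ we construct an instance with $\mathsf d_1=\tau$ and $\Delta_0=\ell\tau$.

If $\alpha>1/2$, take $\Xi_0=\{0,1\}$ with $P_0(1)=b+\tau$ and $\tilde P_0(1)=b$. Both points have mass at least $b$ under both measures. Hence (4) gives $\Delta_0=\lambda\tau$.

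If $\alpha\le1/2$, take three points on the real line with the following masses.

| scenario | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| $P_0$ | $\alpha-\tau$ | $1-2\alpha+\tau$ | $\alpha$ |
| $\tilde P_0$ | $\alpha$ | $1-2\alpha+\tau$ | $\alpha-\tau$ |

By symmetry it suffices to consider 1-Lipschitz $Q$ with $Q(1)\ge Q(0)$. Only the level sets $\{1\}$ and $\{1/2,1\}$ contribute to the difference of the integrals (4). They contribute at the rates $\Lambda\tau$ and $\lambda\tau$, respectively. Together they occur on an interval of length at most 1, and the first occurs on an interval of length at most $1/2$. Thus $\Delta_0\le\tau(\Lambda+\lambda)/2$, with equality by Lemma 10.

In both instances, mix the function $Q(x)=x$, with weight $a=b/(b+\tau)$, and the zero function, with weight $1-a$. The two resulting laws give mass at most $b$ to $(0,1]$, and their means differ by $a\tau$. By (4),

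$$\bar\Delta_0\ge\Lambda a\tau.$$

Choose $\tau$ so that $\Lambda a\ge\Lambda-\varepsilon/2$, and apply Theorem 5(ii) with accuracy $\varepsilon\tau/2$. For the last assertion, choose $\varepsilon$ with $C(\ell+\varepsilon)<\Lambda-\varepsilon$. An algorithm with ratio $C$ would then separate the two cases. □

### 4.3 General distortion functions

The threshold at the median is not special to (9). Write $\sigma(\frac12+)$ for the limit from the right.

**Corollary 12.** *Let $\mathcal R=\mathcal R_\sigma$ with $\sigma$ bounded. If $\sigma(\frac12+)>0$, the bound (2) exceeds $\Delta$ by a factor of at most $2\|\sigma\|_\infty/\sigma(\frac12+)$. If $\sigma(\frac12+)=0$, approximating $\Delta$ within any constant factor is SSE-hard.*

*Proof.* The first assertion follows from Lemma 10, as $\ell\ge\sigma(\frac12+)/2$.

For the second, take $\Xi_0=\{0,1\}$ with $P_0(1)=\frac12+\tau$ and $\tilde P_0(1)=\frac12$. By (4), $\Delta_0\le\tau\,\sigma(\frac12+\tau)$. Fix $a\in(0,1)$ with $\sigma(1-a)>0$. Mixing $Q(x)=x$, with weight $a$, and the zero function gives

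$$\bar\Delta_0\ge g\big(\tfrac a2+a\tau\big)-g\big(\tfrac a2\big)\ge a\tau\,\sigma(1-a).$$

Thus $\Delta_0/\bar\Delta_0\to0$ as $\tau\to0$, and Theorem 5(ii) applies. □

## 5 Risk functionals as part of the input

So far $\mathcal R$ has been fixed. If the set $\mathcal S$ is given together with the measures, ordinary NP-hardness excludes every finite ratio.

**Theorem 13.** *Fix $\varepsilon\in(0,1)$. Given an instance and a finite set $\mathcal S$ of rational step distortion functions, it is NP-hard to distinguish $\Delta=0$ from $\Delta\ge(1-\varepsilon)\Lambda\,\mathsf d_1>0$. This holds even for the discrete metric.*

*Proof.* Given positive integers $a_i$ with sum $ks$, where $k\ge2$, it is NP-hard to decide whether they can be split into $k$ groups of sum $s$. This contains 3-Partition (Garey and Johnson [7]). Fix a small rational $\gamma>0$ and put

$$w=\frac\gamma{ks},\qquad\tau=\frac{\gamma w^2}{4k}.$$

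For each $i$ take one point, called an *item*, of mass $a_iw$ under both measures. Add a point $x_1$ with $P(x_1)=\frac14+\tau$ and $\tilde P(x_1)=\frac14$, and a point $x_0$ carrying the remaining mass. All distances are 1, so $\mathsf d_1=\tau$.

We specify distortion functions by the concave functions $g$ in (4), and write $\mathcal R_g$ accordingly. Let $\Gamma(v)=(4+2\gamma)v-v^2$. Let $G$ be the piecewise linear function with nodes

$$\big(iw,\Gamma(iw)\big)\quad(0\le i\le ks),\qquad\big(\tfrac14,1\big),\qquad(1,1).$$

For $1\le j<k$, obtain $g_j$ by omitting the node with $i=js$. This lowers the value there by $w^2$ and leaves all other nodes unchanged. Obtain $g_0$ by moving the node $(\frac14,1)$ to $(\frac14+\gamma+\tau,1)$. The segment ending at this node has slope

$$\theta=\frac{1-\Gamma(\gamma)}{1/4+\tau}\in\big[4-\mathcal O(\gamma),\,4\big].$$

All these functions are concave, nondecreasing and at most $G$. Let $\mathcal R=\max_{0\le j<k}\mathcal R_{g_j}$, so that $\Lambda\le4+2\gamma$.

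A set of items has the same mass under both measures, and this mass is a multiple of $w$. Every other set has mass at least $1/4$ under both. Hence $\mathcal R_G(Q)$, and $\mathcal R_{g_j}(Q)$ for $j\ge1$, do not depend on the measure.

Suppose that no partition exists. The level sets of any $Q$ form a chain, so they miss the mass $jsw$ for some $j$ with $1\le j<k$. Then $\mathcal R_{g_j}(Q)=\mathcal R_G(Q)$, and therefore $\mathcal R(Q)=\mathcal R_G(Q)$ under both measures. Thus $\Delta=0$.

If a partition exists, set $Q(x_0)=0$, $Q(x_1)=1-\gamma$, and $Q=1-\gamma(j-1)/k$ on the $j$-th group. For $j\ge1$ we get

$$\mathcal R_{g_j}(Q)=\mathcal R_G(Q)-\gamma w^2/k=\mathcal R_G(Q)-4\tau.$$

The value $\mathcal R_{g_0}(Q)$ is $\mathcal R_G(Q)$ under $P$, and $\mathcal R_G(Q)-(1-\gamma)\theta\tau$ under $\tilde P$. It is the maximum in both cases, so

$$\Delta\ge(1-\gamma)\theta\tau\ge\big(1-\mathcal O(\gamma)\big)\Lambda\,\mathsf d_1.$$

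A small $\gamma$ gives the assertion. □

## 6 Summary

### 6.1 Can the Wasserstein bound be improved?

On individual instances it can be replaced by the smaller bound $\bar\Delta$, up to a fixed additive accuracy. Under the Small-Set Expansion Hypothesis and P ≠ NP, this exhausts what polynomial algorithms can guarantee, in the sense of Remark 6. For mixtures of the expectation and the Average Value-at-Risk, the bound of Pichler and Tomasgard then has the optimal worst-case ratio. For a single bounded distortion function, a polynomial bound with constant ratio exists exactly when their bound is one.

### 6.2 Scope of the lower bounds

The results concern bounds which hold for all Lipschitz costs. They do not restrict bounds which inspect a particular cost function.

Special pairs of measures can also be easy. Let $\tilde P=P^T$, where $T$ maps each scenario to a nearest point of a set $C$, as in [18, Lemma 9]. Then $|Q-Q\circ T|\le d(\cdot,C)$ for every 1-Lipschitz $Q$. Monotonicity and subadditivity of $\mathcal R$ give $\Delta\le\mathcal R_P\big(d(\cdot,C)\big)$, with equality for $Q=d(\cdot,C)$. Our hard instances arise from reweighting scenarios instead.

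Every finite metric space embeds isometrically in some $\mathbb R^m$ with the maximum norm, so the lower bounds hold in these spaces when $m$ is unrestricted. We do not know whether the hardness in Theorem 11 persists for Euclidean distances, or whether it follows from P ≠ NP alone.

## A Appendix

The following inequality and its proof by tensorization are known (cf. Bobkov and Götze [3]). The square root inside the expectation is essential for Section 3, because (7) controls only the first moment of $I$.

**Lemma 14.** *Let $F$ be a measurable function of finitely many independent random variables, with values in $[0,1]$. Then*

$$\operatorname{Var}F\le\mathbb E\Big(\sum_i\operatorname{Var}_iF\Big)^{1/2}.$$

*Proof.* With $J(t)=t(1-t)$ we have $\operatorname{Var}F=J(\mathbb EF)-\mathbb EJ(F)$. It is thus enough to prove

$$J(\mathbb EF)\le\mathbb E\Big(J(F)^2+\sum_i\operatorname{Var}_iF\Big)^{1/2}.\tag{10}$$

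For one variable, put $j=\mathbb EJ(F)$ and $v=\operatorname{Var}F$. Then $j+v=J(\mathbb EF)\le1/4$, so

$$(j+v)^2=j^2+v(2j+v)\le j^2+v.$$

Jensen's inequality gives $\sqrt{j^2+v}\le\mathbb E\sqrt{J(F)^2+v}$, which is (10).

For $N$ variables, let $\mathbb E_N$ integrate the last one, and put $\bar F=\mathbb E_NF$. The case of one variable and Minkowski's inequality give

$$J(\bar F)\le\mathbb E_N\big(J(F)^2+\operatorname{Var}_NF\big)^{1/2},\qquad(\operatorname{Var}_i\bar F)^{1/2}\le\mathbb E_N(\operatorname{Var}_iF)^{1/2}\quad(i<N).$$

By convexity of the Euclidean norm,

$$\Big(J(\bar F)^2+\sum_{i<N}\operatorname{Var}_i\bar F\Big)^{1/2}\le\mathbb E_N\Big(J(F)^2+\sum_{i\le N}\operatorname{Var}_iF\Big)^{1/2}.$$

Taking expectations and applying the induction hypothesis to $\bar F$ proves (10). □
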